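\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Linear Convergence of Over-Parameterized Gradient EM\\ at the Sharp Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xu, Fazel and Du proved that randomly initialized gradient EM with $n=\Omega(m\log m)$ components recovers an $m$-component Gaussian mixture in $\R^d$. Their guarantee needs separation of order $\sqrt{dn}$. To reach KL loss $\eps$, it uses $\mathrm{poly}\cdot\eps^{-1/2}$ iterations and $\mathrm{poly}\cdot\eps^{-2}$ samples.

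We improve all three bounds for the same algorithm and initialization. In every dimension, separation $\sqrt d+O(\sqrt{\log(dn/\delta)})$ suffices with probability $1-\delta$, and the constant $1$ in front of $\sqrt d$ cannot be lowered. For comparable mixing weights, $n=\Theta(m\log(m/\delta))$ and $d\gtrsim\log^2(m/\delta)$, convergence is \emph{linear}: $O((m+\sqrt d)\log(d/\eps))$ iterations suffice. In this regime, for sample sizes $N$ between a fixed polynomial and $e^{cd}$, the loss is $O(md/N)$, as it would be with labeled data. The reason is that exactly one model component approaches each true center, so the iterates avoid the degenerate minimizers that cause slow convergence. We prove this by showing that competition between components expands volume in parameter space.
\end{abstract}

\section{Introduction}

Let $\phi_\mu$ be the density of $\cN(\mu,I_d)$. We study how to learn a Gaussian mixture model (GMM) $p_*$ with $m$ components by fitting a mixture $p$ with $n$ components:
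\[
p_*=\sum_{\ell=1}^m\pi_\ell^*\phi_{\mu_\ell^*},\qquad p=\sum_{i=1}^n\pi_i\phi_{\mu_i}.
\]

\paragraph{EM and gradient EM}
The EM algorithm \cite{DLR} computes the responsibilities $\psi_i=\pi_i\phi_{\mu_i}/p$ and moves each mean to the $\psi_i$-weighted average of the data. Gradient EM takes a gradient step in that direction. Its mean update is gradient descent on $\KL(p_*\|p)$.

\paragraph{Exact-parameterized GMM}
When $n=m$, global convergence is known for two components \cite{DTZ,XHM}. With three or more, random initialization can lead to bad local minima, even if the true centers are far apart \cite{Jin16}.

\paragraph{Over-parameterized GMM}
Zhou, Xu, Fazel and Du \cite{ZXFD} showed that a logarithmic factor of extra components removes this obstacle when the centers are $\Omega(\sqrt{dn})$ apart. Their rate is $O(1/T^2)$. A sublinear rate is expected, because the loss has a singular Hessian wherever several model components share a true center \cite{Dwi,XFD,WCF}. Zhang et al.\ \cite{ZZXFD} later showed, for a variant of the algorithm, that separation $d^{1/2-\gamma}$ is too small for every fixed $\gamma>0$. Their result leaves room for a threshold such as $\sqrt d/\log d$.

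\begin{question}
Must randomly initialized gradient EM pay for its extra components with a slower rate, more samples or a larger separation?
\end{question}

We show that under mild conditions it need not.

\begin{theorem}[Main results, informal version of Theorems \ref{thm:main}--\ref{thm:sample}]
Consider the algorithm of \cite{ZXFD} with logarithmic over-parameterization. It converges from random initialization once the separation exceeds $\sqrt d$ by a logarithmic term, and it can need exponential time at separation $(1-\gamma)\sqrt d$. Above this threshold, if the true weights are comparable and $d\gtrsim\log^2m$, it converges linearly and attains the statistical rate $md/N$.
\end{theorem}

\paragraph{Main contributions}
\begin{itemize}
\item We prove linear convergence from random initialization to arbitrary accuracy, without changing the algorithm. Table \ref{tab} compares this with earlier guarantees.
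\item We determine the worst-case separation, including its leading constant.
\item In the linear regime, we reduce the sample size to $O(md/\eps)$ plus a term independent of $\eps$.
\item We introduce a volume argument for symmetry breaking among components. It needs no gap between the components at initialization, and so it works in polylogarithmic dimension.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Paper & Separation & Dimension & Iterations to reach loss $\eps$\\ \hline\hline
\cite{ZXFD} & $\gtrsim\sqrt{dn}$ & any & $\mathrm{poly}/\sqrt\eps$\\ \hline
\cite{WCF} (adds Polyak steps) & as in \cite{ZXFD} & as in \cite{ZXFD} & local, nearly linear rate\\ \hline
\cite{ZZXFD} (EM weight update) & $10\sqrt d$ & at least $n^{1500}$ & poly, for $\eps\ge e^{-d/200}$\\ \hline
Theorem \ref{thm:main}(a) & $\sqrt d+O(\sqrt{\log(dn)})$ & any & $\mathrm{poly}/\sqrt\eps$\\ \hline
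Theorem \ref{thm:main}(b) & $\sqrt d+O(\sqrt{\log(dn)})$ & $\gtrsim\log^2m$ & $O((m+\sqrt d)\log(d/\eps))$\\ \hline
\end{tabular}
\caption{Guarantees for comparable true weights, $n=\Theta(m\log m)$ and constant failure probability.}
\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Gradient EM for over-parameterized GMMs}
The case $m=1$ is treated in \cite{Dwi,XFD}. The closest work is \cite{ZXFD}. From it we take the algorithm, the division into a global and a local phase, and the idea of testing the gradient against the direction toward the true centers. We also use two of its results, restated as Facts \ref{fact:id} and \ref{fact:unif}.

Zhang et al.\ \cite{ZZXFD} analyze a variant that updates the weights by one EM step. They prove that the initially closest component of each cluster outruns the others when $d$ is a very large power of $n$. In their lower bound, the winner of the heaviest cluster then captures the other clusters. Both mechanisms appear here and are due to them. Our proof that a winner emerges is different and needs much smaller dimension.

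Wang, Charisopoulos and Fazel \cite{WCF} obtain a nearly linear local rate, up to a weight-mismatch error, by inserting Polyak steps. Dasgupta and Schulman \cite{DS} remove extra components by an explicit pruning step. In matrix sensing, an imbalance between factors is known to restore linear convergence \cite{XDD}.

\paragraph{Other methods for learning GMMs}
Spectral and moment methods work at much smaller separation \cite{VW,LL}, and so does EM from a warm start \cite{KC}. Our lower bound concerns gradient EM initialized at data points. It is not a hardness result for the learning problem.

\section{Preliminaries}

\paragraph{Notation}
We write $\norm\cdot$ for the Euclidean norm, also for tuples of vectors, and $c,C$ for positive absolute constants. Let $w=\min_\ell\pi_\ell^*$, $\pi_{\max}^*=\max_\ell\pi_\ell^*$ and $\Delta=\min_{j\ne\ell}\norm{\mu_j^*-\mu_\ell^*}$, with $\Delta=\infty$ if $m=1$. The data distribution $P$ is either $p_*$ (the population setting) or the empirical distribution of $N$ samples from $p_*$. We write $P[f]=\int f\,dP$.

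\paragraph{KL divergence loss}
The loss and its gradient are
\[
\cL_P(\pi,\mu)=P\Big[\log\frac{p_*}{p}\Big],\qquad g_i:=\nabla_{\mu_i}\cL_P=P[\psi_i(x)(\mu_i-x)].
\]
In the population setting we drop the subscript, so $\cL=\KL(p_*\|p)$.

\paragraph{Algorithmic setup}
We use the algorithm of \cite{ZXFD}, with step size $\eta$ and weight tolerance $\eps_\pi\le1$. Draw $\mu_1^{(0)},\dots,\mu_n^{(0)}$ i.i.d.\ from $p_*$, independently of the data, and set $\pi_i^{(0)}=1/n$. For $t=0,1,\dots$:
\begin{enumerate}
\item Choose weights $\pi^{(t+1)}$ that are $\eps_\pi$-optimal at $\mu^{(t)}$ and satisfy $\cL_P(\pi^{(t+1)},\mu^{(t)})\le\cL_P(\pi^{(t)},\mu^{(t)})$.
\item Set $\mu^{(t+1)}=\mu^{(t)}-\eta\nabla_\mu\cL_P(\pi^{(t+1)},\mu^{(t)})$.
\end{enumerate}
Here \emph{$\eps_\pi$-optimal} refers to the first-order condition of the convex problem in $\pi$:
\begin{equation}\label{eq:kkt}
P[\phi_{\mu_i}/p]\le1+\eps_\pi\qquad\text{for all }i.
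\end{equation}
Our results hold for every admissible choice in step 1.

\paragraph{Assumptions}
Fix a failure probability $\delta\in(0,1/2)$. Throughout, $n\ge w^{-1}\log(4m/\delta)$. The separation condition involves a parameter $\lambda$, which each theorem specifies.

\begin{assumption}[Separation]\label{as:sep}
$\Delta\ge\sqrt d+C\sqrt\lambda$ for a sufficiently large absolute constant $C$.
\end{assumption}

For both values of $\lambda$ used below, this follows from the condition $\Delta\gtrsim\sqrt{dn}$ of \cite{ZXFD}. We need no bound on the largest distance between true centers.

\section{Main result}

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds in the population setting. Let $\eps\in(0,1/2)$. In each case below, under Assumption \ref{as:sep}, we have $\cL(\pi^{(T)},\mu^{(T)})\le\eps$ with probability at least $1-\delta$.
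\begin{enumerate}
\item[(a)] \textup{(Every dimension.)} Here $\lambda=\log(2dn/\delta)$ and, with $A=(2dn)^C$,
\[
\eta\le1,\qquad\eps_\pi\le\eps/A,\qquad T\ge\frac{A}{\eta\sqrt\eps}.
\]
\item[(b)] \textup{(Linear convergence.)} Here $\lambda=\log(2dn/\delta)+n\pi_{\max}^*$, $d\ge C\lambda^2$, and
\[
\eta\le\min\Big\{1,\frac{c}{\pi^*_{\max}\sqrt d}\Big\},\qquad\eps_\pi\le\eps e^{-C\lambda},\qquad T\ge\frac{C}{\eta w}\log\frac d\eps.
\]
\end{enumerate}
In case (b), loss at most $\eps$ is attained at a pair $(\pi^{(t+1)},\mu^{(t)})$, $t<T$, in which each true center has exactly one model mean within distance $1$. The other $n-m$ means are at distance at least $\sqrt d/2$ from all true centers.
\end{theorem}

Part (a) covers every mixture and every $n$ allowed in \cite{ZXFD}. It lowers the separation and raises the admissible step size from $O(1/(dn))$ to $1$.

For part (b), consider the standard regime $\pi_\ell^*=\Theta(1/m)$ and $n=\Theta(m\log(m/\delta))$. Then $\lambda=O(\log(dm/\delta))$, so $e^{-C\lambda}$ is an inverse polynomial and the dimension condition reads $d\gtrsim\log^2(m/\delta)$. The largest admissible step size gives $T=O((m+\sqrt d)\log(d/\eps))$. The factor $1/(\eta w)$ would also arise with labeled data, where a gradient step multiplies the error of the lightest component by $1-\eta w$.

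The leading term in Assumption \ref{as:sep} is the best possible in the worst case over the true weights.

\begin{theorem}[Negative result]\label{thm:lower}
For each $\gamma\in(0,1/2]$ there are $\omega\in(0,1/2)$ and $c_\gamma,C_\gamma>0$ with the following property. Let $m=2$, $\pi^*=(1-\omega,\omega)$ and $\Delta=(1-\gamma)\sqrt d$. Let $\lambda$ and $\eta$ be as in Theorem \ref{thm:main}(b), let $\eps_\pi\le e^{-C\lambda}$, and let $d\ge C_\gamma\lambda^2$. Then with probability at least $1-\delta$ the population iterates satisfy
\[
\cL(\pi^{(t)},\mu^{(t)})\ge c_\gamma d\qquad\text{for all }t\le e^{c_\gamma d}/\eta.
\]
\end{theorem}

\paragraph{Sample complexity}
Now let the algorithm reuse one batch of $N$ samples in every iteration.

\begin{theorem}[Sample complexity]\label{thm:sample}
Let $\lambda,d,\eta$ be as in Theorem \ref{thm:main}(b), and let Assumption \ref{as:sep} hold. Suppose $e^{C\lambda}\le N\le e^{cd}$, $\eps_\pi\le1/N$ and $T=\lceil10\log N/(\eta w)\rceil$. Then with probability at least $1-2\delta$,
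\[
\cL(\pi^{(T)},\mu^{(T)})\le\frac{Cmd}{N}.
\]
\end{theorem}

In the standard regime, $O(md/\eps)+\mathrm{poly}(d,m,1/\delta)$ samples therefore suffice for all $\eps\ge e^{-cd/2}$. The leading term counts the parameters of the true mixture and does not involve $n$.

\section{Proof sketch}

Write $\mu_i^{(0)}=\mu_{J_i}^*+Z_i$, where $J_i$ is the label of the initial point and $Z_i\sim\cN(0,I_d)$. The groups $S_\ell=\{i:J_i=\ell\}$ stay fixed for the whole run. Let $h_i=\mu_i-\mu_{J_i}^*$.

\subsection{Key challenges in analysis}

\textbf{Challenge 1: A narrow margin.} Each mean starts at distance about $\sqrt d$ from its center, which is almost the whole separation. The estimates of \cite{ZXFD} require $\norm h$ to be a small fraction of $\Delta$, so they do not apply.

\noindent\textbf{Challenge 2: Degenerate minimizers.} No Polyak--\L{}ojasiewicz inequality holds uniformly near the set of minimizers. A linear rate requires knowing which minimizer the trajectory selects.

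\subsection{Global convergence analysis}

Condition \eqref{eq:kkt} implies that a component takes almost none of a cluster if another component is closer to its center by a margin of order $\sqrt\lambda$ (Lemma \ref{lem:dom}). Also, $h_i$ stays within $O(\sqrt\lambda)$ of the segment $[0,Z_i]$, which is almost orthogonal to the directions between centers (Lemma \ref{lem:confine}). These two facts decouple the groups at separation $\sqrt d+O(\sqrt\lambda)$.

In any dimension, a log-concavity argument then brings the loss below an inverse polynomial (Proposition \ref{prop:global}). Under the hypotheses of part (b), one component in each group soon gains a lead of order $\lambda$. The others then receive almost no data and nearly stop moving (Proposition \ref{prop:prune}).

\subsection{Local convergence analysis}

We expand the function $y\mapsto P[\phi_y/p]-1$, the gradient function of Lindsay \cite{Lin}, around the true centers. Together with identifiability, this gives $\norm g^2\ge\cL^{3/2}/\mathrm{poly}$ at small loss, wherever the distant components are. The exponent is that of \cite{ZXFD}. If each center has only one nearby component, the same expansion gives $\norm g^2\ge cw\cL$ and hence the linear rate.

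\section{Symmetry breaking in the over-parameterized regime}\label{sec:sym}

Consider $k$ components fitted to one standard Gaussian. For $h\in(\R^d)^k$ and a probability vector $\alpha$, let
\[
F(\alpha,h)=\KL\Big(\phi_0\,\Big\|\sum_{i=1}^k\alpha_i\phi_{h_i}\Big),\qquad\bar F(h)=\min_\alpha F(\alpha,h).
\]
The next theorem is our main tool. Its error term $\xi$ will absorb the other clusters, the weight tolerance and the sampling error.

\begin{theorem}[A winner emerges]\label{thm:sym}
There are absolute constants $c_0\in(0,10^{-3})$ and $C_0$ with the following property. Let $C_0k\le\tau\le c_0\sqrt d$ and $0<a\le c_0/\sqrt d$. Put $T=\lceil\tau/(a\sqrt d)\rceil$ and $\xi=e^{-C_0\tau}$. Let $h^0$ consist of $k$ independent standard Gaussian vectors. With probability at least $1-e^{-c_0\tau}$, every sequence $(\tilde\alpha^t,\tilde h^t)$ with $\tilde h^0=h^0$ and
\begin{equation}\label{eq:pseudo}
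\norm{\tilde h^{t+1}-\tilde h^t+a\nabla_hF(\tilde\alpha^t,\tilde h^t)}\le a\xi,\qquad F(\tilde\alpha^t,\tilde h^t)\le\bar F(\tilde h^t)+\xi\qquad(t<T)
\end{equation}
has an index $i$ with $\norm{\tilde h_i^T}\le\sqrt d-0.9\tau$ and $\norm{\tilde h_j^T}\ge\sqrt d-0.2\tau$ for all $j\ne i$.
\end{theorem}

To first order, a gradient step multiplies $h_i$ by $1-a\alpha_i$. Such a rescaling maps a Gaussian distribution to another Gaussian distribution. We compare the true step with this rescaling. Relative to the rescaled Gaussian measure, the true step expands volume by a factor of about $\exp(ca\sqrt d\,(1-\norm\alpha^2))$ or more. The exponent is positive whenever two components share the weight. Gradient descent on $\bar F$ is injective, so a set of initial points that expands greatly must have small probability. Long competition is therefore unlikely. The proof, in Appendix \ref{app:sym}, never has to identify the winner.

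The argument is related to Rantzer's density criterion for almost-everywhere stability \cite{Ran} and to volume bounds on the region stuck near a saddle point \cite{Jin17}. The scales depend on the trajectory. We handle this with the integral of a maximized likelihood, as in Shtarkov's work on universal coding \cite{Sht}.

\section{Conclusion}

We determined the worst-case separation for gradient EM with near-optimal weights. We also showed that, above a polylogarithmic dimension, logarithmic over-parameterization preserves both the linear rate and the parametric error for comparable weights. Our linear rate and sample bound require $d\gtrsim\lambda^2$. Their tolerance and minimum sample size are polynomial only when $n\pi_{\max}^*$ is logarithmic. For low dimension or much larger $n$ we prove only the rate $1/T^2$, and linear convergence there remains open.

\appendix

\section{Additional background and preliminaries}

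\paragraph{Conventions}
We have $\lambda\ge\log(2dn/\delta)\ge1$, $m\le1/w\le n$ and $\log(1/\delta)\le n$. Fix a large absolute constant $K$ and set
\[
\rho=K^2\sqrt\lambda,\qquad\tau=K^3\lambda,\qquad\zeta=e^{-\rho^2/2}=e^{-K\tau/2},\qquad T_{\max}=\zeta^{-1/2}/\eta.
\]
Constants $c,C$ introduced in the proofs do not depend on $K$. We write $O_*(x)$ for a quantity of norm at most $C(dn\rho)^Cx$. Since $dn\le e^\lambda$, for large $K$ each $O_*(1)$ below is at most $e^\tau$, and each $O_*(\sqrt\zeta)$ is at most $e^{-K\tau/8}$.

The constants in Assumption \ref{as:sep} and Theorems \ref{thm:main}--\ref{thm:sample} are chosen after $K$. Thus Assumption \ref{as:sep} gives $\Delta\ge\sqrt d+14\rho$. In Theorems \ref{thm:main}(b), \ref{thm:lower} and \ref{thm:sample} we may also use
\begin{equation}\label{eq:b}
n\pi_{\max}^*\le\lambda,\qquad\tau\le c_0\sqrt d,\qquad\eta\pi_{\max}^*\le c_0/\sqrt d,\qquad\eps_\pi\le\zeta.
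\end{equation}
At time $t$, the quantities $p,\psi,g$ refer to $(\pi^{(t+1)},\mu^{(t)})$, and $L_t=\cL_P(\pi^{(t+1)},\mu^{(t)})$.

\subsection{Facts about the loss}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If \eqref{eq:kkt} holds, then $P[\psi_i]\le(1+\eps_\pi)\pi_i$, and $\cL_P(\pi,\mu)\le\cL_P(\pi',\mu)+\eps_\pi$ for all $\pi'$.
\item[(ii)] The function $\cL_P(\pi,\mu)-\norm\mu^2/2$ is concave in $\mu$. Hence for $\eta\le1$,
\[
L_{t+1}\le\cL_P(\pi^{(t+1)},\mu^{(t+1)})\le L_t-\tfrac\eta2\norm g^2.
\]
In the population setting, $\norm g^2\le2\cL$.
\item[(iii)] For distinct indices $i_1,\dots,i_m$,
\[
\cL(\pi,\mu)\le\sum_\ell\pi_\ell^*\Big(\log\frac{\pi_\ell^*}{\pi_{i_\ell}}+\frac12\norm{\mu_{i_\ell}-\mu_\ell^*}^2\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (i) is \eqref{eq:kkt} multiplied by $\pi_i$. If $p'$ has weights $\pi'$, then $P[\log(p'/p)]\le P[p'/p]-1\le\eps_\pi$.

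For (ii), up to a term free of $\mu$, the function $\log p(x)+\norm\mu^2/2$ equals $\log\sum_i\pi_i\exp(\ip{\mu_i,x}+\frac12\sum_{j\ne i}\norm{\mu_j}^2)$, which is convex. So $\cL_P(\pi,\mu+v)\le\cL_P(\pi,\mu)+\ip{g,v}+\norm v^2/2$. Take $v=-\eta g$ for the descent bound. Take $v=-g$ and use $\cL\ge0$ for the last claim.

Part (iii) follows from $p\ge\sum_\ell\pi_{i_\ell}\phi_{\mu_{i_\ell}}$ and the log-sum inequality.
\end{proof}

\subsection{Cross terms}

Split $P=\sum_\ell P_\ell$ according to the hidden label. In the population setting $P_\ell=\pi_\ell^*\cN(\mu_\ell^*,I)$. Under $P_\ell$ write $z=x-\mu_\ell^*$. Let $f_{\alpha,h}=\log(\phi_0/\sum_i\alpha_i\phi_{h_i})$. We call $P$ \emph{regular} if, for every $\ell$:
\begin{enumerate}
\item[(R1)] $P_\ell[(\ip{u,z}-\rho)_+]\le\zeta$ for all unit vectors $u$.
\item[(R2)] $|P_\ell[1]-\pi_\ell^*|\le\zeta$ and $P_\ell[\norm z^4]\le4d^2$.
\item[(R3)] For all $k\le n$, all $\alpha$ and all $h\in(\R^d)^k$ with $\max_i\norm{h_i}\le3\sqrt d$, the quantities $P_\ell[f_{\alpha,h}(z)]$ and $P_\ell[\nabla_hf_{\alpha,h}(z)]$ are within $\zeta$ of $\pi_\ell^*F(\alpha,h)$ and $\pi_\ell^*\nabla_hF(\alpha,h)$.
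\end{enumerate}
The population distribution is regular. By (R1), every function $0\le\psi\le1$ satisfies
\begin{equation}\label{eq:post}
\norm{P_\ell[\psi z]}\le\rho P_\ell[\psi]+\zeta.
\end{equation}

\begin{lemma}[Domination]\label{lem:dom}
Assume \eqref{eq:kkt}, and assume (R1) for some $\rho\ge1$ with $\zeta=e^{-\rho^2/2}$. Let $r=\norm{\mu_i-\mu_j^*}$ and $r'=\norm{\mu_k-\mu_j^*}$. If $r\ge r'+8\rho$, then
\[
P_j[\psi_i]\le2\zeta,\qquad\norm{P_j[\psi_i(\mu_i-x)]}\le C(1+r')\zeta.
\]
\end{lemma}

\begin{proof}
Let $s=r-r'$, and let $u$ be the unit vector along $\mu_i-\mu_k$. We have
\[
\log(\phi_{\mu_i}/\phi_{\mu_k})=\ip{z,\mu_i-\mu_k}-s(r+r')/2,\qquad\norm{\mu_i-\mu_k}\le r+r'.
\]
So $\ip{u,z}\le s/4$ implies $\psi_i\le\phi_{\mu_i}/p\le e^{-s^2/4}\phi_{\mu_k}/p$. By (R1), Markov's inequality and \eqref{eq:kkt},
\[
P_j[\psi_i]\le\frac{\zeta}{s/4-\rho}+2e^{-s^2/4}\le\frac{10\zeta}{s}.
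\]
This gives the first bound. By \eqref{eq:post}, the second quantity is at most $10(r+\rho)\zeta/s+\zeta\le C(1+r')\zeta$.
\end{proof}

Call $\mu$ \emph{decoupled} if all groups are nonempty, $\max_i\norm{h_i}\le2\sqrt d+3\rho$, and
\[
\norm{\mu_i-\mu_j^*}\ge\min_{k\in S_j}\norm{h_k}+8\rho\qquad\text{for all $j$ and all $i\notin S_j$}.
\]
Let $\Psi_\ell=\sum_{i\in S_\ell}\psi_i$. If $P$ is regular and $\mu$ is decoupled, Lemma \ref{lem:dom} gives, for $i\in S_\ell$,
\begin{equation}\label{eq:dec}
g_i=P_\ell[\psi_i(h_i-z)]+O_*(\zeta),\qquad P_\ell[1-\Psi_\ell]=O_*(\zeta),\qquad P[\Psi_\ell]=P_\ell[1]+O_*(\zeta).
\end{equation}

\section{Symmetry breaking: proof of Theorem \ref{thm:sym}}\label{app:sym}

In this section $\tau$ is the free parameter of Theorem \ref{thm:sym}. Taking $C_0$ large and $c_0$ small makes $\tau$, $\tau/k$ and $\sqrt d/\tau$ as large as we need. Expectations are over $Z\sim\cN(0,I_d)$. We write $q=\sum_i\alpha_i\phi_{h_i}$ and $\psi_i=\alpha_i\phi_{h_i}/q$.

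View $h$ as a $d\times k$ matrix. Let $\Omega$ be the open set on which all its singular values lie in $(0.99\sqrt d,1.01\sqrt d)$. On $\Omega$, each entry of the Gram matrix is within $0.0201d$ of the corresponding entry of $dI_k$.

\subsection{Derivatives of the reduced loss}

\begin{lemma}\label{lem:hess}
The function $\bar F$ is smooth on $\Omega$. Fix $h\in\Omega$, let $\alpha$ be its optimal weights, and put $Q=d\sum_i\E[\psi_i(1-\psi_i)]$.
\begin{enumerate}
\item[(i)] $\nabla_i\bar F=\alpha_ih_i-e_i$, where $\norm{e_i}^2\le\alpha_i$, $\ip{h_i,e_i}\ge0$ and $\sum_i\ip{h_i,e_i}\le1.05Q$.
\item[(ii)] $\nabla^2\bar F=\mathrm{diag}(\alpha_iI_d)-W$, where $0\preceq W\preceq C\sqrt d\,I$ and $\tr W\ge1.9Q-1$.
\item[(iii)] $Q\ge c\sqrt d\,(1-\norm\alpha^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the optimal weights.} The function $F(\cdot,h)$ is strictly convex, and its minimizer satisfies $\E[\phi_{h_i}/q]\le1$ for all $i$. Fix $i$. Since $h\in\Omega$, there is a unit vector $v$ orthogonal to all $h_j$, $j\ne i$, with $\ip{h_i,v}\ge0.99\sqrt d$. Write $Z=Yv+Z^\perp$ with $Z^\perp\perp v$. The event
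\[
Y\ge\sqrt d/20,\qquad\max_j|\ip{h_j,Z^\perp}|\le d/100
\]
has probability at least $e^{-d/400}$, by independence and Gaussian tail bounds. On this event, for $j\ne i$,
\[
\log(\phi_{h_i}/\phi_{h_j})\ge(0.0495-0.02-0.02)d\ge d/200.
\]
Hence $1\ge\E[\phi_{h_i}/q]\ge e^{-d/400}/(\alpha_i+e^{-d/200})$, which gives $\alpha_i\ge e^{-d/200}$. So the minimizer is interior and $\E\psi_i=\alpha_i$.

We have $\partial_v\psi_i=\ip{h_i,v}\psi_i(1-\psi_i)$. Gaussian integration by parts gives $\ip{h_i,v}\E[\psi_i(1-\psi_i)]=\E[\psi_iY]$. The right side is at most $\E Y_+\le1/2$. By Jensen's inequality, $\exp(t\E[\psi_iY]/\alpha_i)\le e^{t^2/2}/\alpha_i$ for all $t$, so it is also at most $\alpha_i\sqrt{2\log(1/\alpha_i)}\le\alpha_i\sqrt d/10$. Therefore
\begin{equation}\label{eq:hard}
\E[\psi_i(1-\psi_i)]\le\min\{\alpha_i/4,\;1/\sqrt d\}.
\end{equation}

\textbf{Step 2: the Hessian.} We have $\bar F(h)=\min_{\theta\in\R^k}G(\theta,h)$, where
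\[
G(\theta,h)=-\E\log\sum_i\exp\Big(\theta_i+\ip{h_i,Z}-\frac{\norm{h_i}^2}2\Big)+\sum_ie^{\theta_i}-1.
\]
At the minimizer $\theta=\log\alpha$, the second derivative of $G$ in a direction $(y,u)\in\R^k\times(\R^d)^k$ is
\begin{equation}\label{eq:G}
\sum_i\alpha_i\norm{u_i}^2+\sum_i\alpha_iy_i^2-\E\Var_\psi(y+X),\qquad X_i=\ip{u_i,Z-h_i}.
\end{equation}
Here $\Var_\psi$ is the variance over an index drawn from $\psi(Z)$. For any vector $b$,
\begin{equation}\label{eq:var}
\Var_\psi(b)=\tfrac12\sum_{i,j}\psi_i\psi_j(b_i-b_j)^2\le2\sum_i\psi_i(1-\psi_i)b_i^2.
\end{equation}
With \eqref{eq:hard}, this gives $\E\Var_\psi(y)\le\frac12\sum_i\alpha_iy_i^2$, so $\nabla_\theta^2G\succ0$. Every critical point of $G$ in $\theta$ satisfies the optimality conditions of the convex problem in $\alpha$, and so is the minimizer. By the implicit function theorem, $\bar F$ is smooth, $\nabla\bar F=\nabla_hF(\alpha,h)$, and $\nabla^2\bar F[u,u]$ is the minimum of \eqref{eq:G} over $y$.

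Define $V[u,u]=\E\Var_\psi(X)$. Taking $y=0$ gives $W\succeq V\succeq0$. The bound $\Var_\psi(y+X)\le2\Var_\psi(y)+2\Var_\psi(X)$ gives $W\preceq2V$. By \eqref{eq:hard}, \eqref{eq:var} and $X_i^2\le2\ip{u_i,Z}^2+3d\norm{u_i}^2$, we get $V\preceq C\sqrt d\,I$. Finally, $\E\norm{Z-h_i}^2\ge1.98d$, so $\norm{Z-h_i}^2\ge1.9d$ except with probability $e^{-cd}$. Thus
\[
\tr V=\sum_i\E\big[\psi_i(1-\psi_i)\norm{Z-h_i}^2\big]\ge1.9Q-2dke^{-cd}\ge1.9Q-1.
\]
This proves (ii).

\textbf{Step 3: the gradient and the bound on $Q$.} The gradient has the form in (i) with $e_i=\E[\psi_iZ]$. Cauchy--Schwarz gives $\norm{e_i}^2\le\E\psi_i^2\le\alpha_i$. Since $\nabla\psi_i=\sum_{j\ne i}\psi_i\psi_j(h_i-h_j)$, integration by parts gives
\[
\ip{h_i,e_i}=\sum_{j\ne i}\E[\psi_i\psi_j]\ip{h_i,h_i-h_j}.
\]
Each inner product on the right lies in $[0,1.05d]$. This proves (i).

For (iii), we use the Gaussian $L^1$ Poincar\'e inequality $\E|\psi-\E\psi|\le\sqrt{\pi/2}\,\E\norm{\nabla\psi}$ \cite{Pis}:
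\[
\alpha_i(1-\alpha_i)=\E[\psi_i(1-\psi_i)]+\E(\psi_i-\alpha_i)^2\le\E[\psi_i(1-\psi_i)]+\E|\psi_i-\alpha_i|\le C\sqrt d\,\E[\psi_i(1-\psi_i)].
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Long competition is unlikely}

Let $\mathcal E$ be the event that all singular values of $h^0$ are within $\tau/100$ of $\sqrt d$. The singular values of a standard Gaussian $d\times k$ matrix are within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{DSz}. So $\Pr(\mathcal E)\ge1-2e^{-\tau/2}$.

On $\Omega$ let $\Phi(h)=h-a\nabla\bar F(h)$. Let $h^t=\Phi^t(h^0)$, and let $\alpha^t$ be the optimal weights at $h^t$. Note that $\tau\le aT\sqrt d\le\tau+1$. By Lemma \ref{lem:hess}(i), $\sum_i\norm{\nabla_i\bar F}\le1.01\sqrt d+\sqrt k\le1.02\sqrt d$ on $\Omega$. By induction, on $\mathcal E$ and for $t\le T$,
\begin{equation}\label{eq:budget}
\sum_i\norm{h_i^t-h_i^0}\le1.03\tau,
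\end{equation}
and the ball of radius $2$ around $h^t$ lies in $\Omega$. We measure the total competition by
\[
\mathcal C=a\sqrt d\sum_{t<T}(1-\norm{\alpha^t}^2).
\]

\begin{lemma}[Volume bound]\label{lem:vol}
$\Pr(\mathcal E,\ \mathcal C\ge\tau/100)\le C^ke^{-c\tau}$.
\end{lemma}

\begin{proof}
For $s\in(0,1]^k$, let $\Gamma_s$ be the density of $\bigotimes_i\cN(0,s_i^2I_d)$. Along a trajectory define $s_i^0=1$ and $s_i^{t+1}=(1-a\alpha_i^t)s_i^t$. Then $s_i^t\ge1-aT\ge0.99$, and $s^T$ lies in
\[
\mathcal S=\Big\{s\in(0,1]^k:\sqrt d\sum_i\log(1/s_i)\le3\tau\Big\}.
\]

\textbf{Step 1: one step expands volume.} Consider one step $(h,s)\mapsto(h^+,s^+)$. By Lemma \ref{lem:hess}(i), $h_i^+/s_i^+=h_i/s_i+ae_i/s_i^+$. Hence
\[
\frac12\sum_i\Big(\norm{h_i^+/s_i^+}^2-\norm{h_i/s_i}^2\Big)\le1.1aQ+a^2,
\]
and so
\[
\log\frac{\Gamma_{s^+}(h^+)}{\Gamma_s(h)}\ge-d\sum_i\log(1-a\alpha_i)-1.1aQ-a^2.
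\]
The Jacobian is $D\Phi=M+aW$, where $M=\mathrm{diag}((1-a\alpha_i)I_d)$ satisfies $0\prec M\preceq I$. Thus
\[
\det D\Phi=\det M\,\det(I+aW^{1/2}M^{-1}W^{1/2})\ge\det M\,\det(I+aW).
\]
For small $c_0$ we have $aW\preceq0.1I$. Therefore
\[
\log\det D\Phi(h)\ge d\sum_i\log(1-a\alpha_i)+0.9a\tr W.
\]
Add the two logarithmic bounds. The terms $d\log(1-a\alpha_i)$ cancel, and Lemma \ref{lem:hess}(ii) gives
\[
\log\frac{\Gamma_{s^+}(h^+)\det D\Phi(h)}{\Gamma_s(h)}\ge0.6aQ-2a.
\]
Sum over $t<T$, and use Lemma \ref{lem:hess}(iii) and $2aT\le1$. On the set $\mathcal B=\mathcal E\cap\{\mathcal C\ge\tau/100\}$ we obtain, with an absolute $c_1>0$,
\[
\Gamma_{s^0}(h^0)\le e^{1-c_1\tau}\,\sup_{s\in\mathcal S}\Gamma_s(\Phi^T(h^0))\,\det D\Phi^T(h^0).
\]

\textbf{Step 2: change of variables.} By Lemma \ref{lem:basic}(ii), $\bar F(h)-\norm h^2/2$ is a minimum of concave functions, hence concave on the whole space. So $\norm h^2/2-a\bar F(h)$ is strongly convex, and its gradient $\Phi$ is injective on $\Omega$. Thus $\Phi^T$ is smooth and injective on the open set of points whose first $T$ iterates lie in $\Omega$. This set contains $\mathcal B$. Integrating the last display over $\mathcal B$ gives
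\[
\Pr(\mathcal B)\le e^{1-c_1\tau}\int\sup_{s\in\mathcal S}\Gamma_s(h)\,dh.
\]

\textbf{Step 3: the integral.} Let $\kappa=c_1/6$. For $\sigma\ge0$, let $u_\sigma(y)$ be $e^{-\kappa\sigma\sqrt d}$ times the density of $\cN(0,e^{-2\sigma}I_d)$ at $y$. Then
\[
\sup_{s\in\mathcal S}\Gamma_s(h)\le e^{3\kappa\tau}\prod_i\sup_{\sigma\ge0}u_\sigma(h_i).
\]
For $y\ne0$ we have $u_\sigma(y)\to0$ as $\sigma\to\infty$, so $\sup_\sigma u_\sigma(y)\le\int_0^\infty|\partial_\sigma u_\sigma(y)|\,d\sigma$. Also $\partial_\sigma\log u_\sigma(y)=-\kappa\sqrt d+d-e^{2\sigma}\norm y^2$, and a $\chi_d^2$ variable has variance $2d$. Hence
\[
\int\sup_\sigma u_\sigma(y)\,dy\le\int_0^\infty e^{-\kappa\sigma\sqrt d}\big(\kappa\sqrt d+\sqrt{2d}\big)\,d\sigma=1+\frac{\sqrt2}\kappa.
\]
It follows that $\Pr(\mathcal B)\le e^{1-c_1\tau/2}(1+\sqrt2/\kappa)^k$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
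Since $\tau\ge C_0k$, Lemma \ref{lem:vol} shows that $\mathcal E\cap\{\mathcal C<\tau/100\}$ has probability at least $1-e^{-c_0\tau}$. We work on this event.

\textbf{Step 1: the exact trajectory.} Lemma \ref{lem:hess}(i) gives $\norm{\nabla\bar F}\ge0.99\sqrt d\norm\alpha-1$, so $\norm{\nabla\bar F}^2\ge0.98d\norm\alpha^2-2\sqrt d$. By concavity of $\bar F-\norm\cdot^2/2$, each step lowers $\bar F$ by at least $a(1-a/2)\norm{\nabla\bar F}^2$. Therefore
\[
\bar F(h^0)-\bar F(h^T)\ge(1-a/2)\big(0.98\sqrt d\,(\tau-\mathcal C)-2(\tau+1)\big)\ge0.96\tau\sqrt d.
\]
On $\Omega$ we have $\E\max_i\ip{h_i,Z}\le1.01\sqrt{2d\log k}\le0.01\tau\sqrt d$. It follows that
\[
\tfrac12\min_i\norm{h_i}^2-0.01\tau\sqrt d\le\bar F(h)\le\tfrac12\min_i\norm{h_i}^2.
\]
In particular $\bar F(h^0)\le d/2+0.011\tau\sqrt d$. So some $i$ has $\norm{h_i^T}^2/2\le d/2-0.93\tau\sqrt d$, which implies $\norm{h_i^T}\le\sqrt d-0.93\tau$. This component has moved by at least $0.92\tau$. By \eqref{eq:budget}, every other component has moved by at most $0.11\tau$, so its norm is at least $\sqrt d-0.12\tau$.

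\textbf{Step 2: perturbed trajectories.} It suffices to show that $r_t=\norm{\tilde h^t-h^t}\le1$ for $t\le T$. By Lemma \ref{lem:hess}(ii), $\norm{\nabla^2\bar F}_{\rm op}\le\Lambda$ on $\Omega$, where $\Lambda=C\sqrt d\ge3$.

Suppose $r_t\le1$. The function $H=F(\tilde\alpha^t,\cdot)-\bar F$ is nonnegative, and $H(\tilde h^t)\le\xi$. Its Hessian is at most $(1+\Lambda)I$ on the unit ball around $\tilde h^t$. A step of length $\sqrt\xi$ against its gradient gives
\[
0\le\xi-\sqrt\xi\,\norm{\nabla H(\tilde h^t)}+(1+\Lambda)\xi/2,
\]
so $\norm{\nabla H(\tilde h^t)}\le\Lambda\sqrt\xi$. Now \eqref{eq:pseudo} yields $r_{t+1}\le(1+a\Lambda)r_t+2a\Lambda\sqrt\xi$. By induction, $r_t\le2\sqrt\xi\,e^{a\Lambda T}\le2e^{-C_0\tau/2+C(\tau+1)}\le1$ for large $C_0$.
\end{proof}

\section{Local convergence}

This section concerns the population loss under Assumption \ref{as:sep}. We use the identifiability theorem of \cite{ZXFD}, simplified with $m\le1/w\le n$.

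\begin{fact}[{\cite[Theorem B.1]{ZXFD}}]\label{fact:id}
There are $1\le B\le C\sqrt{\log(2dn)}$ and $\Xi=(2dn)^C$ such that the following holds if $\Delta\ge C'\sqrt{\log(2dn)}$, where $C'$ is a large absolute constant. For any $(\pi,\mu)$, let $I_\ell=\{i:\norm{\mu_i-\mu_\ell^*}\le B\}$, and let $y_i=\mu_i-\mu_\ell^*$ for $i\in I_\ell$. Then
\[
\sum_{i\notin\bigcup_\ell I_\ell}\pi_i+\sum_\ell\bigg(\Big|\sum_{i\in I_\ell}\pi_i-\pi_\ell^*\Big|+\Big\|\sum_{i\in I_\ell}\pi_iy_i\Big\|+\sum_{i\in I_\ell}\pi_i\norm{y_i}^2\bigg)\le\Xi\sqrt\cL.
\]
\end{fact}

For large $K$, its separation hypothesis holds and $B\le\rho$.

\begin{proposition}[Gradient lower bounds]\label{prop:local}
There are $\eps_0=(2dn)^{-C}$ and $A_1=(2dn)^{C}$ with the following property. Suppose $0<\cL(\pi,\mu)\le\eps_0$ and \eqref{eq:kkt} holds with $\eps_\pi\le\cL/4$.
\begin{enumerate}
\item[(a)] We have $\norm g^2\ge\cL^{3/2}/A_1$.
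\item[(b)] Suppose each true center has exactly one mean within distance $1$, and all other means are at distance at least $8\rho$ from all true centers. Then $\norm g^2\ge cw\cL$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\[
f(y)=P[\phi_y/p]-1=\int\phi_y\,\frac{p_*-p}{p},\qquad\chi^2=\int\frac{(p_*-p)^2}{p}.
\]
Both are finite, because $p$ is bounded below by a multiple of one of its Gaussian components. We have
\begin{equation}\label{eq:f}
\sum_\ell\pi_\ell^*f(\mu_\ell^*)=\chi^2\ge\cL,\qquad f(\mu_i)\le\eps_\pi\le\chi^2/4,\qquad g_i=-\pi_i\nabla f(\mu_i).
\end{equation}
Let $\sigma=\Xi\sqrt\cL$, $s=\sqrt{2\sigma/w}$ and $R=16C_1\Xi/w^{3/2}$, where $C_1\ge1$ is the absolute constant from Step 1 below. Choose $\eps_0$ so small that $s\le R^{-2}$, and put $r=Rs\le1/R$.

Let $N_\ell=\{i:\norm{\mu_i-\mu_\ell^*}\le r\}$, and let $\tilde\pi_\ell$ be its total weight. By Fact \ref{fact:id} and Markov's inequality, $\tilde\pi_\ell\ge\pi_\ell^*-\sigma/r^2\ge\pi_\ell^*/2$. For $i\in N_\ell$ let $\alpha_i=\pi_i/\tilde\pi_\ell$, and let $\bar y_\ell=\sum_{N_\ell}\alpha_iy_i$. On $I_\ell\setminus N_\ell$ we have $\norm{y_i}\le\norm{y_i}^2/r$. So Fact \ref{fact:id} also gives
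\begin{equation}\label{eq:mom}
\sum_{i\in N_\ell}\alpha_i\norm{y_i}^2\le s^2,\qquad\norm{\bar y_\ell}\le s^2/r.
\end{equation}

\textbf{Step 1: derivatives of $f$.} Let $\nu=\mu_\ell^*+\bar y_\ell$. By Jensen's inequality,
\[
p\ge\tilde\pi_\ell\exp\Big(\sum_{i\in N_\ell}\alpha_i\log\phi_{\mu_i}\Big)\ge\tilde\pi_\ell e^{-r^2/2}\phi_\nu\ge\frac w4\phi_\nu.
\]
Let $\norm{y-\mu_\ell^*}\le1$, so that $\norm{y-\nu}\le2$. Let $\partial$ be a derivative in $y$ of order two or three along unit vectors. Then $\partial\phi_y=H(x-y)\phi_y$, where $H$ is a Hermite polynomial in at most three linear forms. Since $\phi_y^2/\phi_\nu=e^{\norm{y-\nu}^2}\phi_{2y-\nu}$, the integral $\int(\partial\phi_y)^2/\phi_\nu$ is bounded by an absolute constant. Cauchy--Schwarz gives
\[
|\partial f(y)|\le\chi\Big(\int(\partial\phi_y)^2/p\Big)^{1/2}\le M:=C_1\chi/\sqrt w.
\]
By the choice of $R$, we have $Ms^2\le R\chi^2/8$.

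\textbf{Step 2: proof of (a).} For $i\in N_\ell$, the trapezoid rule and \eqref{eq:f} give
\[
f(\mu_\ell^*)\le\eps_\pi-\tfrac12\ip{\nabla f(\mu_i)+\nabla f(\mu_\ell^*),y_i}+M\norm{y_i}^3.
\]
Average this with the weights $\alpha_i$. By \eqref{eq:mom}, $\nabla f(\mu_\ell^*)$ is within $Ms$ of $\sum_{N_\ell}\alpha_i\nabla f(\mu_i)$. Hence
\[
f(\mu_\ell^*)\le\eps_\pi+\frac1{\tilde\pi_\ell}\sum_{i\in N_\ell}\Big\langle g_i,\frac{y_i+\bar y_\ell}2\Big\rangle+Ms^2\Big(r+\frac sr\Big).
\]
The last term is at most $\chi^2/4$, since $r+s/r\le2/R$. Multiply by $\pi_\ell^*$ and sum over $\ell$ to get $\cL/2\le\chi^2/2\le2r\sqrt n\norm g$. As $r^2=2R^2\Xi\sqrt\cL/w$, this proves (a).

\textbf{Step 3: proof of (b).} Relabel so that $\mu_\ell$ is the mean near $\mu_\ell^*$. Then $I_\ell=\{\ell\}$. Fact \ref{fact:id} gives $|\pi_\ell-\pi_\ell^*|\le\sigma\le w/2$ and $\norm{y_\ell}\le s^2$. By Taylor's theorem,
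\[
f(\mu_\ell^*)\le\eps_\pi+\ip{g_\ell,y_\ell}/\pi_\ell+Ms^4,\qquad Ms^4\le\chi^2/4.
\]
With $U^2=\sum_\ell\pi_\ell^*\norm{y_\ell}^2$, summing as before gives $\chi^2\le4U\norm g/\sqrt w$. It remains to prove $U\le C\chi$, for then $\norm g^2\ge cw\chi^2\ge cw\cL$.

Let $\mathcal V_\ell$ be the set of points strictly closer to $\mu_\ell^*$ than to every other true center and to every $\mu_i$ with $i>m$. These sets are disjoint. A unit-covariance Gaussian centered within distance $1$ of $\mu_\ell^*$ has mass at most $ne^{-(4\rho-1)^2/2}\le n\zeta$ outside $\mathcal V_\ell$. For $i>m$, the density $\phi_{\mu_i}$ has mass at most $\zeta$ in $\mathcal V_\ell$. In particular $\int_{\mathcal V_\ell}p\le3\pi_\ell^*$.

Let $\nu_j=\pi_j\phi_{\mu_j}-\pi_j^*\phi_{\mu_j^*}$. Differentiating along the segment from $\mu_j^*$ to $\mu_j$ and using Cauchy--Schwarz, we get
\[
\int_{\mathcal V_j^c}|\nu_j|\le\big(|\pi_j-\pi_j^*|+\pi_j\norm{y_j}\big)\sqrt{n\zeta}.
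\]
Take $u(x)=\mathrm{sign}\ip{y_\ell,x-\mu_\ell^*}$. Then $\int u\nu_\ell=\pi_\ell\Pr(|\cN(0,1)|\le\norm{y_\ell})\ge c\pi_\ell^*\norm{y_\ell}$. By Fact \ref{fact:id} and the bounds above, $\int_{\mathcal V_\ell}u(p-p_*)$ differs from $\int u\nu_\ell$ by at most $\sigma\sqrt{n\zeta}$. So
\[
c\pi_\ell^*\norm{y_\ell}\le\Big(3\pi_\ell^*\int_{\mathcal V_\ell}\frac{(p-p_*)^2}p\Big)^{1/2}+\Xi\sqrt{n\zeta}\,\chi.
\]
Square, divide by $\pi_\ell^*$ and sum. This gives $U^2\le(C+O_*(\zeta))\chi^2$, as required.
\end{proof}

\section{Global convergence}

\subsection{Initialization}

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/2$, all of the following hold. Every $S_\ell$ is nonempty. Every $i$ satisfies $|\norm{Z_i}-\sqrt d|\le\rho$, and $|\ip{Z_i,u}|\le\rho$ for each unit vector $u$ pointing from one true center to another. If $n\pi_{\max}^*\le\lambda$, then $|S_\ell|\le6\lambda$ for all $\ell$.
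\end{lemma}

\begin{proof}
The three failure probabilities are at most $me^{-nw}\le\delta/4$, $4nm^2e^{-(\rho-1)^2/2}\le\delta/8$ and $me^{(e-1)\lambda-6\lambda}\le\delta/8$. The last two use Gaussian concentration and the Chernoff bound.
\end{proof}

From now on we work on this event, and $\eta\le1$.

\begin{lemma}[Confinement]\label{lem:confine}
Let $P$ be regular and let Assumption \ref{as:sep} hold. For $t\le T_{\max}$, each $h_i$ is within $2\rho$ of the segment $[0,Z_i]$. Consequently $\mu^{(t)}$ is decoupled, and
\begin{equation}\label{eq:conf}
\norm{h_i}\le\sqrt d+3\rho,\qquad\norm{\mu_i-\mu_j^*}\ge\norm{\mu_{J_i}^*-\mu_j^*}-3\rho\quad(j\ne J_i).
\end{equation}
\end{lemma}

\begin{proof}
The first claim implies \eqref{eq:conf}; for the second inequality, project onto the line through the two centers. Since $\Delta\ge\sqrt d+14\rho$, \eqref{eq:conf} implies that $\mu$ is decoupled.

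We prove the first claim by induction. At a decoupled time, let $i\in S_\ell$ and $b_i=P_\ell[\psi_i]\le1$. By \eqref{eq:post} and \eqref{eq:dec},
\[
h_i^+=(1-\eta b_i)h_i+\eta b_iv_i+\eta O_*(\zeta)\qquad\text{for some }\norm{v_i}\le\rho.
\]
The $\rho$-neighborhood of $[0,Z_i]$ is convex and contains $v_i$. So the distance from $h_i$ to this neighborhood grows by at most $\eta O_*(\zeta)$ per step. Up to time $T_{\max}$ it is $O_*(\sqrt\zeta)\le\rho$.
\end{proof}

\subsection{Global phase in every dimension}

Put $\cL^\ell=\log\pi_\ell^*+\KL(\phi_{\mu_\ell^*}\|p)$. Using $\log(1+\sum_jy_j)\le\sum_j\sqrt{y_j}$ and $\int\sqrt{\phi_\mu\phi_{\mu'}}=e^{-\norm{\mu-\mu'}^2/8}$, we get
\begin{equation}\label{eq:split}
0\le\cL-\sum_\ell\pi_\ell^*\cL^\ell=\sum_\ell\pi_\ell^*\int\phi_{\mu_\ell^*}\log\frac{p_*}{\pi_\ell^*\phi_{\mu_\ell^*}}\le me^{-\Delta^2/8}.
\end{equation}

\begin{proposition}\label{prop:global}
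In the population setting under Assumption \ref{as:sep}, for $1\le t\le T_{\max}$,
\[
L_t\le\frac{n(\sqrt d+\rho)^2}{2\eta t}+\eps_\pi+O_*(\zeta).
\]
\end{proposition}

\begin{proof}
The ratio $p/\phi_{\mu_\ell^*}$ is a positive combination of exponentials of linear functions, so its reciprocal is log-concave. Convolution with a Gaussian preserves log-concavity \cite{Pre}. Hence
\[
D_\ell(y)=P_\ell[\phi_y/p]=\pi_\ell^*\int\phi_y\,\frac{\phi_{\mu_\ell^*}}p
\]
is smooth and log-concave. Jensen's inequality gives $\log D_\ell(\mu_\ell^*)\ge\cL^\ell$, and \eqref{eq:kkt} gives $\log D_\ell(\mu_i)\le\eps_\pi$. For $i\in S_\ell$ let $b_i=P_\ell[\psi_i]=\pi_iD_\ell(\mu_i)$. By concavity of $\log D_\ell$,
\[
\ip{P_\ell[\psi_i(h_i-z)],h_i}=b_i\ip{\nabla\log D_\ell(\mu_i),\mu_\ell^*-\mu_i}\ge b_i(\cL^\ell-\eps_\pi).
\]
Lemma \ref{lem:basic} gives $L_t\le\log n+(\sqrt d+\rho)^2/2$. Together with \eqref{eq:split} and $\cL^j\ge\log w$, this shows that $\cL^\ell=O_*(1)$. Sum the last display over $i$, and use Lemma \ref{lem:confine}, \eqref{eq:dec} and \eqref{eq:split}. We obtain $\ip{g,h}\ge L_t-\eps_\pi-O_*(\zeta)$. By Lemma \ref{lem:basic}(ii),
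\[
L_{t+1}-\eps_\pi-O_*(\zeta)\le\ip{g,h}-\frac\eta2\norm g^2=\frac{\norm{h^{(t)}}^2-\norm{h^{(t+1)}}^2}{2\eta}.
\]
Sum over time and use that $L_t$ is nonincreasing.
\end{proof}

\subsection{Pruning}

\begin{lemma}[Reduction to one cluster]\label{lem:reduce}
Assume \eqref{eq:b}, and let $T_\ell=\lceil\tau/(\eta\pi_\ell^*\sqrt d)\rceil$. Outside a further set of initializations of probability at most $\delta/2$, the following holds for every $\ell$ and every regular $P$. If $\mu^{(t)}$ is decoupled for all $t<T_\ell$, then at time $T_\ell$ some $i_\ell\in S_\ell$ satisfies
\[
\norm{h_{i_\ell}}\le\sqrt d-0.9\tau,\qquad\norm{h_i}\ge\sqrt d-0.2\tau\quad(i\in S_\ell\setminus\{i_\ell\}).
\]
\end{lemma}

\begin{proof}
Condition on the labels $J_i$. Apply Theorem \ref{thm:sym} to $\tilde h=(h_i)_{i\in S_\ell}$, with $k=|S_\ell|\le6\lambda\le\tau/C_0$ and $a=\eta\pi_\ell^*$. The total failure probability is at most $me^{-c_0\tau}\le\delta/2$. Since $O_*(\sqrt\zeta)\le e^{-C_0\tau}$, it suffices to verify \eqref{eq:pseudo} with $O_*(\sqrt\zeta)$ in place of $\xi$.

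Let $\hat\pi=\sum_{i\in S_\ell}\pi_i$ and $\Psi=\Psi_\ell$. Sum the first bound of Lemma \ref{lem:basic}(i) over $S_\ell$ and over its complement. This gives $P[\Psi]/2\le\hat\pi\le P[\Psi]+\eps_\pi$. By \eqref{eq:dec} and (R2),
\[
w/4\le\hat\pi\le P_\ell[1]+O_*(\zeta).
\]
For $i\in S_\ell$ put $\tilde\alpha_i=\pi_i/\hat\pi$, $q=\sum_{S_\ell}\tilde\alpha_i\phi_{\mu_i}$ and $\tilde\psi_i=\tilde\alpha_i\phi_{\mu_i}/q$. Then $\Psi=\hat\pi q/p$ and $0\le\tilde\psi_i-\psi_i\le1-\Psi$. By \eqref{eq:post}, \eqref{eq:dec} and (R3),
\[
g_i=P_\ell[\tilde\psi_i(h_i-z)]+O_*(\zeta)=\pi_\ell^*\big(\nabla_iF(\tilde\alpha,\tilde h)+O_*(\zeta)\big).
\]
This is the first condition of \eqref{eq:pseudo}.

For the second, let $q'$ be the mixture of the same components with the weights that attain $\bar F(\tilde h)$. Then
\[
P_\ell[\log(q'/q)]=P_\ell[\log(\hat\pi q'/p)]+P_\ell[\log(1/\Psi)].
\]
By \eqref{eq:kkt} and $\log u\le u-1$, the first term is at most $\hat\pi(1+\eps_\pi)-P_\ell[1]\le O_*(\zeta)$. For the second term, note that
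\[
\log(1/\Psi)\le(1-\Psi)\big(1+\log(1/\Psi)\big),\qquad\log(1/\Psi)\le\log(4/w)+\tfrac12\max_{i\in S_\ell}\norm{z-h_i}^2.
\]
By Cauchy--Schwarz, \eqref{eq:dec} and (R2), that term is $O_*(\sqrt\zeta)$. Finally, (R3) shows that $P_\ell[\log(q'/q)]$ is within $2\zeta$ of $\pi_\ell^*(F(\tilde\alpha,\tilde h)-\bar F(\tilde h))$.
\end{proof}

\begin{proposition}[Pruning]\label{prop:prune}
Let $P$ be regular, and assume \eqref{eq:b} and Assumption \ref{as:sep}. On the events of Lemmas \ref{lem:init} and \ref{lem:reduce}, there are indices $i_\ell\in S_\ell$ such that, for $2/(\eta w)\le t\le T_{\max}$,
\[
\norm{h_{i_\ell}^{(t)}}\le\sqrt d\,e^{2-\eta wt}+O_*(\zeta),\qquad\norm{\mu_i^{(t)}-\mu_\ell^*}\ge0.9\sqrt d\quad(i\ne i_\ell).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:confine}, the conclusion of Lemma \ref{lem:reduce} holds at time $T_\ell\le2/(\eta w)$. We claim that for $T_\ell\le t\le T_{\max}$ and $i\in S_\ell\setminus\{i_\ell\}$,
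\[
\norm{h_{i_\ell}}\le(1-\eta\pi_\ell^*)^{t-T_\ell}(\sqrt d-0.9\tau)+O_*(\zeta),\qquad\norm{h_i}\ge\sqrt d-0.2\tau-1.
\]
While this holds, $i_\ell$ leads by at least $0.7\tau-2\ge8\rho$. Lemma \ref{lem:dom} and \eqref{eq:dec} then give $g_i=O_*(\zeta)$ and $P_\ell[1-\psi_{i_\ell}]\le2n\zeta$. By \eqref{eq:post} and (R3) with $k=1$,
\[
g_{i_\ell}=P_\ell[h_{i_\ell}-z]+O_*(\zeta)=\pi_\ell^*h_{i_\ell}+O_*(\zeta).
\]
So $h_{i_\ell}$ contracts, and its errors sum to $O_*(\zeta)/\pi_\ell^*=O_*(\zeta)$. Every other $h_i$ in the group moves by $O_*(\sqrt\zeta)\le1$ in total. The claim follows by induction. For $i\notin S_\ell$, use \eqref{eq:conf}.
\end{proof}

\section{Proof of the main result, Theorem \ref{thm:main}}

By Lemma \ref{lem:basic}(ii), it suffices to find $t<T$ with $L_t\le\eps$. While $L_t>\eps$, we have $\eps_\pi\le L_t/4$.

\begin{proof}[Proof of (a)]
Let $t_1=\lceil n(\sqrt d+\rho)^2/(\eta\eps_0)\rceil$. Then $\eta t_1=O_*(1)$, so $t_1\le T_{\max}$. For $A\ge4/\eps_0$, Proposition \ref{prop:global} gives $L_{t_1}\le\eps_0$. From then on, while $L_t>\eps$, Proposition \ref{prop:local}(a) gives
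\[
L_{t+1}\le L_t-\eta L_t^{3/2}/(2A_1).
\]
So $L_t^{-1/2}$ grows by at least $\eta/(4A_1)$ per step, and $\lceil4A_1/(\eta\sqrt\eps)\rceil$ further steps suffice. Since $\log(1/\delta)\le n$, the total is less than $A/(\eta\sqrt\eps)$ for a suitable $A=(2dn)^C$.
\end{proof}

\begin{proof}[Proof of (b)]
The events of Lemmas \ref{lem:init} and \ref{lem:reduce} hold together with probability at least $1-\delta$. Let $\eps'=\max\{\eps,\eps_0\}$ and $t_1=\lceil(2+\log(4d/\eps'))/(\eta w)\rceil\le T_{\max}$. By Proposition \ref{prop:prune}, at time $t_1$ we have $\norm{h_{i_\ell}}\le\sqrt{\eps'}/2\le1/2$ for every $\ell$. All other means are at distance at least $0.9\sqrt d$ from all centers.

Compare with the weights that put mass $\pi_\ell^*$ on $i_\ell$. Lemma \ref{lem:basic}(i) and (iii) give $L_{t_1}\le\eps'/8+\eps_\pi\le\eps'$. If $\eps\ge\eps_0$, we are done.

Otherwise, Proposition \ref{prop:local}(b) applies as long as $L_t>\eps$ and $\norm{\mu^{(t)}-\mu^{(t_1)}}\le1/2$. It gives $L_{t+1}\le(1-c\eta w)L_t$. The total length of these steps is at most
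\[
\sum_t\eta\sqrt{2L_t}\le\eta\sqrt{2\eps_0}\sum_{j\ge0}(1-c\eta w)^{j/2}\le\frac{C\sqrt{\eps_0}}w\le\frac12,
\]
provided the exponent in $\eps_0=(2dn)^{-C}$ was chosen large enough. So the distance condition persists until $L_t\le\eps$. This takes at most $C\log(1/\eps)/(\eta w)$ further steps. The distance condition also gives the stated positions of the means.
\end{proof}

\section{Proof of the negative result, Theorem \ref{thm:lower}}

Let $u_0=2\log(20/\gamma)$ and $\omega=\gamma/(200(u_0+1))$. We work on the events of Lemmas \ref{lem:init} and \ref{lem:reduce}, which do not use Assumption \ref{as:sep}. By taking $C_\gamma$ large, we make $\tau/\sqrt d$ and $\rho/\sqrt d$ as small as needed in terms of $\gamma$. The inductions below keep all means within $3\sqrt d$ of both centers. In that region,
\begin{equation}\label{eq:speed}
\norm{P_j[\psi_i(\mu_i-x)]}\le4\pi_j^*\sqrt d.
\end{equation}

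\textbf{Step 1: the heavy cluster selects a winner.} Initially, for $j\ne J_i$,
\[
\norm{\mu_i-\mu_j^*}^2\ge\Delta^2+(\sqrt d-\rho)^2-2\rho\Delta\ge1.2d.
\]
Since $\eta T_1\le3\tau/\sqrt d$, \eqref{eq:speed} shows that each mean moves by at most $12\tau$ up to time $T_1$. So $\mu$ stays decoupled, and Lemma \ref{lem:reduce} applies to $\ell=1$. Let $R_t=\norm{\mu_{i_1}^{(t)}-\mu_1^*}$. At time $T_1$ we have $R_t\le\bar R:=\sqrt d-0.9\tau$. All other means are at distance at least $\sqrt d-0.2\tau$ from $\mu_1^*$.

\textbf{Step 2: the winner approaches $\mu_1^*$.} Suppose $\mu_{i_1}$ is closer to $\mu_1^*$ than every other mean by at least $8\rho$. Apply Lemma \ref{lem:dom} and \eqref{eq:post} to $P_1$, and \eqref{eq:speed} to $P_2$. This gives
\begin{equation}\label{eq:race}
R_{t+1}\le(1-\eta/2)R_t+5\eta\omega\sqrt d,\qquad\norm{g_i}\le5\omega\sqrt d\quad(i\ne i_1).
\end{equation}
Let $u=\eta(t-T_1)$. While the lead lasts, $R_t\le10\omega\sqrt d+e^{-u/2}(\bar R-10\omega\sqrt d)$. Since $\bar R-10\omega\sqrt d\ge\sqrt d/2$, the lead is at least
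\[
0.7\tau+\sqrt d\,\big((1-e^{-u/2})/2-5\omega u\big).
\]
The bracket is concave in $u$, vanishes at $0$ and is positive at $u_0+1$. So the lead lasts until the first time $T_2$ at which $u\ge u_0$. At that time $R_t\le\gamma\sqrt d/10$. Every other mean has moved by at most $12\tau+\gamma\sqrt d/40$ since initialization, so it is at distance at least $(1-\gamma/10)\sqrt d$ from both centers.

\textbf{Step 3: the winner holds both clusters.} Suppose $R_t\le\gamma\sqrt d/10$ and all other means are at distance at least $(1-\gamma/5)\sqrt d$ from both centers. Then $\mu_{i_1}$ is within $(1-0.9\gamma)\sqrt d$ of both centers. So it leads at both by at least $\gamma\sqrt d/2$. In the population setting (R1) holds for every $\rho\ge1$. Lemma \ref{lem:dom}, with $\gamma\sqrt d/16$ in place of $\rho$, gives
\[
\norm{g_i}\le C\sqrt d\,e^{-\gamma^2d/512}\qquad(i\ne i_1).
\]
Also, \eqref{eq:race} preserves $R_t\le\gamma\sqrt d/10$. This situation therefore lasts for at least $e^{c_\gamma d}/\eta$ steps after $T_2$.

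During this period, all $y_i=\mu_i-\mu_2^*$ satisfy $0.45\sqrt d\le\norm{y_i}\le3\sqrt d$. For any weights,
\[
\KL(\phi_{\mu_2^*}\|p)\ge\tfrac12\min_i\norm{y_i}^2-\E\max_i\ip{y_i,Z}\ge0.1d-3\sqrt{2d\log n}\ge d/20.
\]
By \eqref{eq:split}, $\cL\ge\omega d/20-\log2\ge c_\gamma d$. The loss is nonincreasing, so the bound also holds at all earlier times. \qed

\section{Sample complexity}

We use the case $m=1$ of the uniform concentration lemma of \cite{ZXFD}. In that case its separation hypothesis is empty.

\begin{fact}[{\cite[Lemma G.1]{ZXFD}}]\label{fact:unif}
Let $\beta,\delta'\in(0,1/2)$, and take $N'\ge(2dk)^C\beta^{-2}\log(1/(\beta\delta'))$ independent standard Gaussian vectors. With probability at least $1-\delta'$, the sample averages of $f_{\alpha,h}$ and $\nabla_hf_{\alpha,h}$ are within $\beta$ of $F(\alpha,h)$ and $\nabla_hF(\alpha,h)$, for all $\alpha$ and all $h\in(\R^d)^k$ with $\norm h^2\le9dk$.
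\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
We may assume $\zeta^{-4}\le N\le e^{d/20}$. Let $\hat\pi_\ell=P_\ell[1]$, and let $\bar x_\ell$ be the average of the samples with label $\ell$. Fix an initialization in the events of Lemmas \ref{lem:init} and \ref{lem:reduce}.

\textbf{Step 1: events for the sample.} Each of the following holds with probability at least $1-\delta/4$.
\begin{enumerate}
\item[(S1)] $|\hat\pi_\ell-\pi_\ell^*|\le C\sqrt{\pi_\ell^*\lambda/N}\le\zeta^{3/2}$ for all $\ell$.
\item[(S2)] $\sum_\ell\hat\pi_\ell\norm{\bar x_\ell-\mu_\ell^*}^2\le2md/N$.
\item[(S3)] Every sample has $\norm z\le2\sqrt d$, $|\ip{z,Z_i}|\le d/100$ for all $i$, and $|\ip{z,u}|\le\sqrt d/100$ for each unit vector $u$ between two true centers.
\item[(S4)] If (S1) holds, then $P$ is regular.
\end{enumerate}
Statement (S1) is Bernstein's inequality. Given the labels, $N$ times the sum in (S2) is $\chi^2$ with at most $md$ degrees of freedom. Each inequality in (S3) fails with probability at most $2e^{-c'd}$. A union bound applies, because $N\le e^{c'd/2}$ for small $c$ and $d\ge C\lambda^2$.

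For (S4), note that $\E(\ip{u,Z}-\rho)_+\le0.4\zeta$. By symmetrization and contraction, the average of this function over all $N$ noise vectors has expected deviation at most $4\sqrt{d/N}$, uniformly in $u$. Markov's inequality gives (R1). Condition (R2) follows from (S1) and Chebyshev's inequality. For (R3), apply Fact \ref{fact:unif} to each label and each $k\le n$, with $\beta=\zeta/2$ and $\delta'=\delta/(8mn)$. Then replace $\hat\pi_\ell$ by $\pi_\ell^*$ using (S1), since $F$ and $\nabla_hF$ are $O_*(1)$.

\textbf{Step 2: the responsibilities recover the labels.} Let $t_1=\lceil\log N/(\eta w)\rceil$. Since $\eta T=O_*(1)$, we have $T\le T_{\max}$. For $t_1\le t\le T$, Proposition \ref{prop:prune} gives $\norm{h_{i_\ell}}\le1$.

Fix $i\ne i_\ell$, and let $y=\mu_i-\mu_\ell^*$ and $r=\norm y\ge0.9\sqrt d$. By Lemma \ref{lem:confine}, $y=(\mu_{J_i}^*-\mu_\ell^*)+sZ_i+e$, where $s\in[0,1]$, $\norm e\le2\rho$ and $\norm{\mu_{J_i}^*-\mu_\ell^*}\le r+3\rho\le2r$. By (S3), every sample with label $\ell$ satisfies
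\[
\ip{z,y}\le\frac{2r\sqrt d+d}{100}+4\rho\sqrt d\le\frac{r^2}{10},\qquad\log\frac{\phi_{\mu_i}}{\phi_{\mu_{i_\ell}}}\le-0.4r^2+2\sqrt d+\frac12\le-\frac{r^2}4.
\]
By \eqref{eq:kkt}, $P_\ell[\psi_i]\le2e^{-r^2/4}$. Hence $P_\ell[\psi_i(1+\norm{\mu_i-x})]\le e^{-d/6}$. Summing these errors over components and labels gives
\[
\norm{g_{i_\ell}-\hat\pi_\ell(\mu_{i_\ell}-\bar x_\ell)}\le e^{-d/8},\qquad P[\psi_{i_\ell}]\ge\hat\pi_\ell-e^{-d/8}.
\]

\textbf{Step 3: the final loss.} We have $\hat\pi_\ell\ge\pi_\ell^*/2$ and $T-t_1\ge8\log N/(\eta w)$. So
\[
\norm{\mu_{i_\ell}^{(T)}-\bar x_\ell}\le(1+2\sqrt d)N^{-4}+2e^{-d/8}/w\le1/N.
\]
Lemma \ref{lem:basic}(i) gives $\pi_{i_\ell}^{(T)}\ge(1-2/N)\hat\pi_\ell$. By Lemma \ref{lem:basic}(iii), (S1) and (S2),
\[
\cL(\pi^{(T)},\mu^{(T)})\le\sum_\ell\frac{(\pi_\ell^*-\hat\pi_\ell)^2}{\hat\pi_\ell}+\sum_\ell\pi_\ell^*\norm{\bar x_\ell-\mu_\ell^*}^2+\frac CN\le\frac{Cm(\lambda+d)}N.
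\]
Since $\lambda\le d$, the theorem follows.
\end{proof}

\end{document}
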